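\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Replacing All Dense Layers of a Norm-Bounded Network\\ by a Fixed Butterfly Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ailon, Leibovitch and Nair proposed to replace a dense layer by a truncated butterfly network, a small $k\times k$ layer and a transposed truncated butterfly network. They asked whether several layers can be replaced without harming accuracy. We prove that, under norm bounds, all layers can be replaced at once. Consider a depth $L$ network of arbitrary width with a $1$-Lipschitz activation, $n$ inputs and at most $r$ outputs, whose layers have spectral norm at most $1$ and squared Frobenius norm at most $r$. A single fixed architecture, made of an input sketch and $L$ such replacements, approximates every network of this kind to root mean square error $\epsilon$ on every distribution over the unit ball. It has bottleneck $k=O(Lr/\epsilon)$ and $\tilde O(n+L^3r^2/\epsilon^2)$ weights. This bottleneck is the square root of the rank $L^2r/\epsilon^2$ given by singular value truncation or neuron sampling. The theorem also holds with a noise stability parameter in place of the spectral norm bounds. For ReLU networks of fixed depth $L\ge2$ with $r$ outputs, and small $\epsilon$, the bottleneck is optimal up to a constant factor, and the number of weights is optimal up to logarithmic factors among architectures of polylogarithmic depth. In the same setting the best fully connected networks have $\Theta(r^2/\epsilon^3)$ weights in the worst case. Our weights are sampled from the given network; we do not analyze training.
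\end{abstract}

\section{Introduction}\label{sec:intro}

A truncated butterfly network is the computation graph of the fast Fourier transform, with a free weight on every edge and with only $k$ of its $w$ outputs retained. It has $O(w\log k)$ weights. \citet{ALN21} proposed to use the product $J_2^TW'J_1$ in place of a dense layer, where $J_1$ and $J_2$ are truncated butterfly networks and $W'$ is a dense $k\times k$ matrix. We call this product a \emph{gadget} and $k$ its \emph{bottleneck}. In their experiments one layer of a standard model is replaced, with good results. They ask whether accuracy survives when several layers are replaced.

The basic question behind the proposal is how large a fixed structured architecture must be in order to do the work of a dense network. The natural approach is to approximate each layer separately, and it is costly. \citet{ALN21} state that a gadget built from two fast Johnson-Lindenstrauss transforms (FJLT) \citep{AC09} of logarithmic dimension approximates the action of any matrix on a given vector. This fails already for the identity matrix (Section~\ref{sec:single}). Even if $\|W\|\le1$ and $\|W\|_\Fr^2\le r$, approximating the action of $W$ to error $\epsilon$ can require rank $\Omega(r/\epsilon^2)$. At that bottleneck the matrix $W'$ alone has $\Omega(r^2/\epsilon^4)$ entries.

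We show that a network with few outputs is much easier to approximate than its layers. The error of a neuron is averaged by the next layer. It is therefore enough to compute many neurons crudely, and to correct the resulting bias with a few neurons that are computed precisely. This is the principle of multilevel Monte Carlo. Crude neurons have few incoming edges, and precise neurons are few in number. Consequently all the non-zero weights of a layer lie in $O(1/\epsilon)$ rows and $O(1/\epsilon)$ columns, and they form a pattern that one gadget represents exactly.

\subsection{Our Contribution and Potential Impact}

In this overview the dense network has depth $L$, arbitrary widths, a $1$-Lipschitz activation, $n$ inputs and at most $r$ outputs. Its layers satisfy $\|W_i\|\le1$ and $\|W_i\|_\Fr^2\le r$. The error $\epsilon$ is a root mean square error, over any input distribution with $\E\|x\|^2\le1$. Table~\ref{tab:summary} lists the upper bounds.

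\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Method & Rank of each layer & Number of weights\\
\midrule
Singular value truncation \citep{AGNZ18} & $O(L^2r/\epsilon^2)$ & grows with the width\\
Neuron sampling \citep{HJTW21} & $O(L^2r/\epsilon^2)$ & $O(L^5r^2/\epsilon^4)$\\
Fully connected, ReLU (Corollary~\ref{cor:dense}) & $O(Lr/\epsilon)$ & $O(L^3r^2/\epsilon^3)$\\
Fixed butterfly structure (Theorem~\ref{thm:main}) & $O(Lr/\epsilon)$ & $\tilde O(n+L^3r^2/\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Approximating a norm-bounded network. The two middle rows have no term $n$ because they read a set of input coordinates that depends on the network.}
\label{tab:summary}
\end{table}

{\bf On the positive side} -- Theorem~\ref{thm:main} replaces every dense layer by one gadget with bottleneck $O(Lr/\epsilon)$, after a random sketch of the input. The activation and the number of non-linear layers are unchanged. The wiring depends on neither the network nor the data, and each layer has a number of weights that is nearly linear in its width.

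The theorem also has a form without spectral norm bounds. Suppose that noise injected into the layers is amplified by a factor of at most $\Lambda$. Then bottleneck $O\big((d+\Lambda^2\sum_i\|W_i\|_\Fr^2)/\epsilon\big)$ suffices for $d$ outputs, with the error measured relative to the size of the activations. This form involves no product of norms over the layers.

{\bf On the negative side} -- For ReLU networks of depth $L\ge2$ with $r$ outputs, and small $\epsilon$, Theorem~\ref{thm:lower} gives the following worst-case bounds.

(1) The first layer of any approximating network has rank $\Omega(r/\epsilon)$. Our bottleneck is therefore optimal at every fixed depth.

(2) A projection chosen independently of the network, such as a frozen FJLT, needs dimension $\Omega(r/\epsilon^2)$. Adjustable butterfly weights thus give a quadratic saving in $1/\epsilon$.

(3) Every architecture of linear and ReLU units with polylogarithmic depth needs $\tilde\Omega(r^2/\epsilon^2)$ weights. Every fully connected network, of any depth, needs $\Omega(r^2/\epsilon^3)$.

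On this class, at fixed depth, the butterfly structure is therefore nearly optimal, and dense layers are worse by a polynomial factor.

\section{Related Work}\label{sec:related}

\citet{Yang15} and \citet{Mocz16} build layers from fixed fast transforms and trainable diagonal matrices. \citet{Dao19} and \citet{ALN21} train the edges of the butterfly itself. \citet{Dao20} show that products of butterflies represent sparse matrices, and more generally matrices with small arithmetic circuits of low depth. \citet{LZRG24} and \citet{PBCHM26} approximate a given matrix by a butterfly, with guarantees relative to the best such approximation. These guarantees concern a single matrix and are useful when it is close to a structured one. We assume only norm bounds, and our gadgets need not be close to the layers they replace.

The closest earlier result is the sparsification lemma of \citet{HJTW21}. They sample neurons by Maurey's method, as \citet{Barron93} did for one hidden layer. In our normalization they obtain error $\sum_i\sqrt{r/k_i}$ with widths $k_i$, which gives the second row of Table~\ref{tab:summary}. To our knowledge this was the best size bound for this class that is independent of the width and polynomial in the depth. \citet{AGNZ18} use singular value truncation. Under noise stability assumptions they also describe a layer by $O(\epsilon^{-2})$ random linear measurements, but the matrix decoded from these is dense. The sparse networks of \citet{BFT17} and \citet{Baykal19} have data-dependent patterns, and their size bounds can grow with the width.

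More recently, \citet{EGM25} proved compression bounds for wide multilayer perceptrons. \citet{WWZ26} obtained a size polylogarithmic in $1/\epsilon$ when the input dimension and certain constants of the network are held fixed. The preprint \citep{SC26} gives a width-independent Rademacher bound under operator and Frobenius norm constraints. That is a bound on samples, whereas we bound the size of a network that evaluates the function.

Our proof borrows several ideas. The telescoping estimator is the multilevel Monte Carlo method of \citet{Heinrich01} and \citet{Giles08}. It is nested through Lipschitz non-linearities in the multilevel Picard method of \citet{EHJK21}, and \citet{DG19} propagate unbiased estimators through networks to bound description length. Column sampling is from \citet{DKM06}, and the variance calculation for the input sketch follows \citet{AMS99}. Our notion of stability uses the layerwise perturbations of \citet{WM20}. Our sparsity pattern is a reordered hyperbolic cross, whose relation to low rank is known in the approximation of bivariate functions \citep{GH14}. We arrange for all neurons and all levels to share the same samples. This keeps the cost polynomial in the depth and gives every layer low rank.

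\section{Replacement for All Dense Layers}\label{sec:prelim}

Section~\ref{sec:butterfly} defines truncated butterfly networks, Section~\ref{sec:single} explains the limits of approximating a single layer, and Section~\ref{sec:arch} describes the architecture. We write $\|\cdot\|$ for the Euclidean and spectral norms, $[N]$ for $\{1,\dots,N\}$ and $\log$ for the binary logarithm. Constants hidden in $O(\cdot)$ are absolute, and a tilde hides factors polylogarithmic in $Lr/\epsilon$.

\subsection{Truncated Butterfly Network}\label{sec:butterfly}

For an integer $u\ge0$ let $u_i$ be its $i$th bit, $u_{<i}=u \bmod 2^i$ and $u_{\ge i}=\lfloor u/2^i\rfloor$. A butterfly network on positions $0,\dots,w-1$ has $\log w$ stages, and stage $i$ joins the positions that agree outside bit $i$. There is one path from input $v$ to output $u$. Its edge in stage $i$ is identified by the pair $(u_{<i+1},v_{\ge i})$.

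\begin{definition}[Truncated Butterfly Network]
Let $2\le k\le w$ be powers of two. A $k\times w$ truncated butterfly network is a matrix of the form
\begin{equation}\label{eq:butterfly}
J[u,v]=\prod_{i=0}^{\log w-1}\beta_i(u_{<i+1},v_{\ge i}),\qquad 0\le u<k,\quad 0\le v<w,
\end{equation}
where the real numbers $\beta_i(\cdot,\cdot)$ are its weights.
\end{definition}

Stage $i$ has $\min\{2^{i+1},k\}\,w/2^i$ weights, so there are at most $2w(\log k+1)$ in total.

We keep the first $k$ outputs, whereas \citet{ALN21} keep a random set. The difference costs a logarithmic factor. Reducing the first argument of every $\beta_i$ modulo $k$ gives a full butterfly whose row $u$ is row $u\bmod k$ of $J$. Hence any set of outputs that meets every residue class modulo $k$ can simulate the first $k$. A random set of $\lceil k\ln(k/\delta)\rceil$ outputs does so with probability at least $1-\delta$.

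\subsection{Approximating a Single Layer}\label{sec:single}

A gadget has rank at most its bottleneck. This has the following consequence (proof in Appendix~\ref{app:single}).

\begin{prop}\label{prop:single}
Let $W=\gamma I_m$ with $\gamma>0$, and let $G$ be a random $m\times m$ matrix of rank at most $k$. Then some unit vector $x$ satisfies
\[
\E\|Gx-Wx\|^2\ge\gamma^2(1-k/m)\qquad\text{and}\qquad \Pr\big[\|Gx-Wx\|\le\gamma/2\big]\le\frac{4k}{3m}.
\]
\end{prop}

The case $\gamma=1$, $k=\log m$ shows that Proposition~3.1 of \citet{ALN21} does not hold as stated, and we do not use it. The case $\gamma=2\epsilon\le1$, $m=\lfloor r/(4\epsilon^2)\rfloor$ shows that a layer with $\|W\|\le1$ and $\|W\|_\Fr^2\le r$ can require rank $\Omega(r/\epsilon^2)$.

\subsection{The Architecture}\label{sec:arch}

A \emph{butterfly architecture} with depth $L$, width $w$, bottleneck $k$ and sketch size $\ell$ computes
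\begin{equation}\label{eq:arch}
\hat z_1=G_1\,\iota(Sx)+\hat\theta_1,\qquad \hat z_{i+1}=G_{i+1}\sigma(\hat z_i)+\hat\theta_{i+1},\qquad G_i=J_{i,2}^T\,W_i'\,J_{i,1}.
\end{equation}
Here $J_{i,1}$ and $J_{i,2}$ are $k\times w$ truncated butterfly networks, $W_i'\in\R^{k\times k}$, and the $\hat\theta_i\in\R^w$ are biases. The \emph{input sketch} $S$ is a truncated butterfly network with $\ell$ outputs. Its input $x\in\R^n$ is padded with zeros to the least power of two that is at least $\max\{n,\ell\}$. The map $\iota$ places the $\ell$ outputs at prescribed positions of $\R^w$ and puts zeros elsewhere. The output $\hat f(x)$ consists of $d$ prescribed coordinates of $\hat z_L$. When $\ell\le k^2\le w$, the architecture has $O((n+Lw)\log k)$ parameters.

\section{Approximating a Deep Network}\label{sec:main}

Let $\sigma:\R\to\R$ be $1$-Lipschitz, applied coordinatewise. A dense network $f:\R^n\to\R^d$ of depth $L$ is given by
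\[
h_0(x)=x,\qquad z_i(x)=W_ih_{i-1}(x)+\theta_i,\qquad h_i(x)=\sigma(z_i(x)),\qquad f(x)=z_L(x).
\]
Its hidden widths and its biases $\theta_i$ are arbitrary. Put
\[
F=\sum_{i=1}^L\|W_i\|_\Fr^2,\qquad B(x)=\max_{0\le i<L}\|h_i(x)-h_i(0)\|.
\]

\begin{definition}[Noise Amplification]\label{def:stab}
Given $x$ and vectors $\xi=(\xi_1,\dots,\xi_L)$, let $z_1^\xi=W_1x+\theta_1+\xi_1$ and $z_{i+1}^\xi=W_{i+1}\sigma(z_i^\xi)+\theta_{i+1}+\xi_{i+1}$. The noise amplification $\Lambda(x)$ is the least $\Lambda\ge0$ such that, for all $\xi$ and all $j\in[L]$,
\[
\|z_j^\xi-z_j(x)\|^2\le\Lambda^2\sum_{i\le j}\|\xi_i\|^2 .
\]
\end{definition}

For example, suppose that every sub-network $z_i\mapsto z_j$ with $i\le j$ is $\lambda$-Lipschitz. Adding the perturbations one at a time gives $\Lambda(x)\le\lambda\sqrt L$. Here $\lambda$ is a true Lipschitz constant, which can be far smaller than the product of the spectral norms.

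\begin{theorem}\label{thm:main}
Let $n,d,L$ be positive integers, $\rho\ge d$ and $0<\epsilon\le1/2$. There is a butterfly architecture of depth $L$ with
\[
k=O(\rho/\epsilon),\qquad \ell=O(\rho/\epsilon^2),\qquad w=O\big(\rho^2\epsilon^{-2}\log^3(1/\epsilon)\big),
\]
and with $O((n+Lw)\log k)$ parameters, that has the following property. For every dense network $f:\R^n\to\R^d$ of depth $L$ with a $1$-Lipschitz activation, there is a random choice of the parameters such that:
\begin{enumerate}
\item[(a)] $\E\|\hat f(x)-f(x)\|^2\le\epsilon^2B(x)^2$ for every $x$ with $\Lambda(x)^2F\le\rho$;
\item[(b)] if $\|W_i\|\le1$ for all $i$ and $F\le\rho$, then $\E\|\hat f(x)-f(x)\|^2\le\epsilon^2\|x\|^2$ for every $x$.
\end{enumerate}
The distribution of the parameters does not depend on $x$, and the distribution of $S$ does not depend on $f$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Averaging (b) over an input distribution $\mu$ shows that some deterministic choice of the parameters has $\E_\mu\|\hat f(x)-f(x)\|^2\le\epsilon^2\E_\mu\|x\|^2$. The same averaging applies to (a) when its hypothesis holds $\mu$-almost surely. The choice $\rho=Lr$ gives the last row of Table~\ref{tab:summary}.

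A ReLU network with non-zero layers can always be rescaled to have $\|W_i\|=1$. Part (b) then gives error $\epsilon\|x\|\prod_i\|W_i\|$, provided that $\rho$ is at least $d$ and at least the sum of the stable ranks $\|W_i\|_\Fr^2/\|W_i\|^2$.

\textbf{Outline of the construction}: Each hidden layer is divided into groups $1,\dots,N$, where $N\approx\epsilon^{-2}$. Group $a$ has level $t$ if $2^t$ is the largest power of two dividing $a$. A group of level $t$ reads only the first $2^t$ groups of the previous layer. It evaluates a sample of the original neurons twice, using approximations of the layer with squared errors about $2^{-t}$ and $2^{-(t-1)}$.

Among the first $2^t$ groups, about $2^{t-s}$ have level $s$. They estimate the difference between levels $s$ and $s-1$, which has squared norm about $2^{-s}$. The resulting variance is proportional to $2^{-t}$ for every $s$. The next layer can therefore reach the same accuracies with the same number of groups, and the cost does not compound with depth.

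Finally, only $\sqrt N$ groups have level at least $\frac12\log N$, and all the others read only among the first $\sqrt N$ groups. This is the source of the bottleneck $O(\rho/\epsilon)$. In the construction each $W_i'$ is a fixed permutation, so the matrices $W_i$ enter the gadgets only through the butterfly weights.

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal F(n,L,r)$ be the class of ReLU networks without biases that have $n$ inputs, depth $L$ and $r$ outputs, and that satisfy $\|W_i\|\le1$ and $\|W_i\|_\Fr^2\le r$ for all $i$. We say that $g$ \emph{$\epsilon$-approximates} $f$ on $\mu$ if $\E_\mu\|f(x)-g(x)\|^2\le\epsilon^2$. Below, $\phi$ ranges over all measurable functions.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r\ge1$ and $L\ge2$ be integers, and let $0<\epsilon\le c$. Each statement below holds for some $n=O(r/\epsilon^2)$ and some distribution $\mu$ on $\R^n$ with $\E_\mu\|x\|^2=1$.
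\begin{enumerate}
\item[(a)] There is $f\in\mathcal F(n,L,r)$ such that, whenever $x\mapsto\phi(Ax)$ $\epsilon$-approximates $f$ on $\mu$, the matrix $A$ has rank at least $cr/\epsilon$ and at least $cr/\epsilon^2$ non-zero columns.
\item[(b)] For every random matrix $A$ of rank at most $cr/\epsilon^2$ there is $f\in\mathcal F(n,L,r)$ with
$\E_A\inf_\phi\E_\mu\|f(x)-\phi(Ax)\|^2>\epsilon^2$.
\item[(c)] Consider a feed-forward architecture of linear and ReLU units with depth $D$ and $P$ parameters, counting one bias per unit. If it can $\epsilon$-approximate every $f\in\mathcal F(n,L,r)$ on $\mu$, then $PD\log(2P)\ge cr^2/\epsilon^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Fix $L$ and take $\rho=Lr$ in Theorem~\ref{thm:main}. A butterfly architecture depends on $x$ only through $J_{1,1}\iota(Sx)$, so (a) shows that the bottleneck $k$ is optimal up to a constant factor. Part (b) shows that $\ell$ is optimal for a sketch that is independent of $f$. It also shows that freezing $J_{1,1}$ together with $S$ forces $k=\Omega(r/\epsilon^2)$. When every butterfly stage is counted, our architecture has depth $O(L\log w+\log n)$. By (c), its size is optimal up to logarithmic factors among architectures of polylogarithmic depth.

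Our results also determine the cost of using dense layers only. We allow a fully connected network to discard input coordinates for free, and we count all the entries of its weight matrices.

\begin{corollary}\label{cor:dense}
Let $r,L,\epsilon$ be as in Theorem~\ref{thm:lower}. Every $f\in\mathcal F(n,L,r)$ can be $\epsilon$-approximated, on every $\mu$ with $\E_\mu\|x\|^2\le1$, by a fully connected ReLU network of depth $2L$ with layers of rank $O(Lr/\epsilon)$ and $O(L^3r^2/\epsilon^3)$ weights. For some $n$, $f$ and $\mu$, every fully connected network that $\epsilon$-approximates $f$ has $\Omega(r^2/\epsilon^3)$ weights in its first layer, whatever its depth and activations.
\end{corollary}

The proof is in Appendix~\ref{app:dense}.

\section{Conclusion}\label{sec:conclusion}

\textbf{Discussion}: After an input sketch, the gadget of \citet{ALN21} can replace all the layers of a norm-bounded network with few outputs. The bottleneck it needs grows like $1/\epsilon$, although a single layer can need rank of order $1/\epsilon^2$. This is a statement about representation. The new width $w$ does not depend on the old one, so there is a saving only when the dense layers have more than about $w\log k$ weights. We have not optimized the constants, and they are large.

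\textbf{Future Work}: Our lower bounds do not grow with the depth, and the right power of $L$ is open. They also use $r$ outputs, so for scalar outputs they settle only the dependence on $\epsilon$. It would be useful to know whether gradient descent finds weights as good as the sampled ones, and whether the sampled ones make a good initialization. The corresponding questions for convolutional and attention layers are also open.

\appendix

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}

Let $P$ be the orthogonal projection onto the range of $G$. Since $\tr P\le k$, some standard basis vector $x$ has $\E\|Px\|^2\le k/m$. Moreover $\|Gx-\gamma x\|^2\ge\gamma^2(1-\|Px\|^2)$, which gives the first bound. If $\|Gx-\gamma x\|\le\gamma/2$ then $\|Px\|^2\ge3/4$, and Markov's inequality gives the second. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first define a sparsity pattern and the input sketch. We then approximate $f$ by a network with this pattern (Lemma~\ref{lem:multi}), and show that each of its layers is one gadget (Lemma~\ref{lem:gadget}). Set
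\[
\tau=\lceil\log(1/\epsilon)\rceil,\qquad T=2\tau,\qquad K=2^\tau,\qquad N=2^T=K^2 .
\]
Let $C$ be the least power of two with $C\ge120\rho$, and put $k=32CK$ and $\ell=CN$.

\subsection{The Ruler Pattern}

For $0\le s\le T$ let
\[
\omega_s=\big(1+\min\{s,|s-\tau|\}\big)^2 .
\]
These numbers have summable reciprocals, and they equal $1$ at the two levels $0$ and $\tau$ that dominate the rank. This choice avoids a logarithmic factor in $k$.

\begin{definition}[Ruler Matrix]
A layer consists of groups $1,\dots,N$ of units, listed in this order. The \emph{level} of group $a$, and of its units, is the exponent $\nu(a)$ of the largest power of two dividing $a$. Group $a$ has $C\omega_{\nu(a)}$ units, and $M$ denotes the total number of units. A unit of level $t$ \emph{reads} all the units in groups $1,\dots,2^t$. A matrix $A\in\R^{M\times M}$ is a \emph{ruler matrix} if $A[j,j']=0$ whenever $j$ does not read $j'$.
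\end{definition}

For $0\le s\le t\le T$ let $n_{t,s}$ be the number of groups $b\le2^t$ of level $s$. It equals $2^{t-s-1}$ if $s<t$ and $1$ if $s=t$. In particular
\begin{equation}\label{eq:nts}
2^{t-s-1}\le n_{t,s}\le2^{t-s}.
\end{equation}

\begin{lemma}[Counting]\label{lem:count}
\begin{enumerate}
\item[]
\item The first $2^t$ groups contain between $C2^t$ and $12C2^t$ units.
\item At most $12CK$ units have level at least $\tau$.
\item The number $Z$ of pairs $(j,j')$ such that $j$ reads $j'$ is at most $12(T+1)(\tau+1)^2C^2N$.
\item $\sum_{s=0}^T1/\omega_s\le5$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{eq:nts} and the identity $\sum_{u\ge0}2^{-u}(1+u)^2=12$. The first count is $C\sum_{s\le t}n_{t,s}\omega_s$, where $1\le\omega_s\le(1+s)^2$. The second is $C\sum_{s\ge\tau}n_{T,s}\omega_s$, where $\omega_s\le(1+s-\tau)^2$. For the third, there are at most $C2^{T-t}(\tau+1)^2$ units of level $t$, and each reads at most $12C2^t$ units. Finally $1/\omega_s\le(1+s)^{-2}+(1+|s-\tau|)^{-2}$, so the last sum is at most $3\pi^2/6<5$.
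\end{proof}

\subsection{The Input Sketch}

Let $S$ be the truncated butterfly network with $\ell$ outputs and weights
\[
\beta_i(u_{<i+1},v_{\ge i})=(-1)^{u_iv_i}\,\zeta_i(u_{<i},v_{\ge i}),
\]
where all the $\zeta_i(\cdot,\cdot)$ are independent uniform signs. This is the Walsh-Hadamard transform with a random sign at every non-output node. We drop the columns that correspond to padding. Let $S_t$ consist of the first $C2^t$ rows of $S$.

\begin{lemma}[Nested sketches]\label{lem:sketch}
Let $0\le t\le T$ and $m=C2^t$. For every matrix $W$ with $n$ columns and every $x\in\R^n$,
\[
\E\big\|W\big(\tfrac1mS_t^TS_t-I\big)x\big\|^2\le\frac2m\|W\|_\Fr^2\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Let $Q=S_t^TS_t/m$. Its diagonal entries equal $1$. Let $v\ne v'$, and let $e$ be the highest bit in which they differ. The factors of the stages after $e$ cancel, so
\[
S[u,v]S[u,v']=\prod_{i\le e}(-1)^{u_i(v_i+v_i')}\,\zeta_i(u_{<i},v_{\ge i})\,\zeta_i(u_{<i},v'_{\ge i}).
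\]
If $2^e<m$, flipping the bit $u_e$ preserves the range $u<m$ and negates this product. Hence $Q[v,v']=0$. If $2^e\ge m$, then $u_{<e}=u$ for every $u<m$. The signs $\zeta_e(u,v_{\ge e})\zeta_e(u,v'_{\ge e})$ are then uniform, independent over $u$, and independent of the earlier stages. Hence $\E\,Q[v,v']^2=1/m$.

Write $\zeta(v)=\zeta_0(0,v)$. Then $Q[v,v']=\zeta(v)\zeta(v')Q'[v,v']$, where $Q'$ is symmetric and independent of $\zeta$. For a row $y^T$ of $W$,
\[
y^T(Q-I)x=\sum_{v<v'}\zeta(v)\zeta(v')\,Q'[v,v']\,(y_vx_{v'}+y_{v'}x_v).
\]
Distinct terms are orthogonal, so the second moment is at most
\[
\frac1m\sum_{v<v'}(y_vx_{v'}+y_{v'}x_v)^2\le\frac2m\|y\|^2\|x\|^2 .
\]
Summing over the rows of $W$ proves the lemma.
\end{proof}

\subsection{Multilevel Sampling}

We state the next lemma for a general sketch, because Corollary~\ref{cor:dense} uses a different one.

\begin{lemma}[Approximation by a ruler network]\label{lem:multi}
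Let $S$ be a random $\ell\times n$ matrix whose first $C2^t$ rows form $S_t$. Let $D_0,\dots,D_T$ be random matrices, possibly dependent on $S$, such that for all $t$ and $x$
\begin{equation}\label{eq:first}
\E\|D_tS_tx-W_1x\|^2\le\frac{2\|W_1\|_\Fr^2\|x\|^2}{C2^t}.
\end{equation}
Then there are random ruler matrices $A_i$ and random vectors $\eta_i\in\R^M$, not depending on $x$, with the following property. Pad $Sx$ with zeros to length $M$, and define
\[
y_1=A_1Sx+\eta_1,\qquad y_{i+1}=A_{i+1}\sigma(y_i)+\eta_{i+1}.
\]
Let $\hat f(x)$ consist of the first $d$ coordinates of $y_L$ in group $N$. Then $\hat f$ satisfies (a) and (b) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Write $F_i=\|W_i\|_\Fr^2$.

\medskip\noindent\emph{Step 1: the samples.}
For $1\le i<L$, give neuron $j$ of the $i$th hidden layer of $f$ the probability $p_j=\|W_{i+1}e_j\|^2/F_{i+1}$. If $W_{i+1}=0$, use the uniform distribution. For each group $b\in[N]$ draw $c_b=C\omega_{\nu(b)}/2$ indices $j_1,\dots,j_{c_b}$ from this distribution, and put
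\[
R_{i,b}=\frac1{c_b}\sum_{\alpha=1}^{c_b}\frac{W_{i+1}e_{j_\alpha}e_{j_\alpha}^T}{p_{j_\alpha}} .
\]
All the draws are independent of each other and of $(S,D_0,\dots,D_T)$. Columns with $p_j=0$ vanish, so $\E R_{i,b}=W_{i+1}$. For every fixed vector $y$,
\begin{equation}\label{eq:var}
\E\|(R_{i,b}-W_{i+1})y\|^2\le\frac1{c_b}\sum_{j:\,p_j>0}\frac{\|W_{i+1}e_j\|^2y_j^2}{p_j}\le\frac{F_{i+1}}{c_b}\|y\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the estimators.}
For $-1\le t\le T$ we define vectors $z_i^{(t)}$ of the same dimension as $z_i(x)$. We write $h_i^{(t)}=\sigma(z_i^{(t)})$, and $\delta_i^{(s)}=h_i^{(s)}-h_i^{(s-1)}$ for $s\ge0$. Level $-1$ is the constant $z_i^{(-1)}=z_i(0)$. For $t\ge0$ let
\begin{equation}\label{eq:est}
z_1^{(t)}=D_tS_tx+\theta_1,\qquad
z_{i+1}^{(t)}=z_{i+1}(0)+\sum_{b=1}^{2^t}\frac{1}{n_{t,\nu(b)}}\,R_{i,b}\,\delta_i^{(\nu(b))}.
\end{equation}

\medskip\noindent\emph{Step 3: the network.}
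Only a few coordinates of these vectors are computed. Consider a hidden layer $i<L$ and a group $b$ of level $s$. For each of the $c_b$ indices $j$ drawn for $R_{i,b}$, the group has two units, with pre-activations $(z_i^{(s)})_j$ and $(z_i^{(s-1)})_j$. The vector $R_{i,b}\delta_i^{(s)}$ is then a linear function of the activations in this group. In layer $L$, the first $d\le C$ units of group $N$ hold $z_L^{(T)}$, and the other units are zero.

By \eqref{eq:est}, every coordinate of $z_{i+1}^{(t)}$ or $z_{i+1}^{(t-1)}$ is an affine function of the activations in groups $1,\dots,2^t$ of layer $i$. Every coordinate of $z_1^{(t)}$ or $z_1^{(t-1)}$ is an affine function of the first $C2^t$ coordinates of $Sx$, and these lie in groups $1,\dots,2^t$ by Lemma~\ref{lem:count}. The coefficients do not depend on $x$. They form the required ruler matrices and biases, and $\hat f(x)=z_L^{(T)}$.

\medskip\noindent\emph{Step 4: the error.}
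Fix $x$, and abbreviate $B=B(x)$, $z_i=z_i(x)$ and $h_i=h_i(x)$. Define
\[
\xi_1^{(t)}=D_tS_tx-W_1x,\qquad
\xi_{i+1}^{(t)}=\sum_{b=1}^{2^t}\frac1{n_{t,\nu(b)}}(R_{i,b}-W_{i+1})\,\delta_i^{(\nu(b))}.
\]
The differences telescope:
\[
\sum_{b=1}^{2^t}\frac{\delta_i^{(\nu(b))}}{n_{t,\nu(b)}}=\sum_{s=0}^t\delta_i^{(s)}=h_i^{(t)}-h_i(0).
\]
Since $z_{i+1}(0)=W_{i+1}h_i(0)+\theta_{i+1}$, it follows that
\begin{equation}\label{eq:noisy}
z_1^{(t)}=z_1+\xi_1^{(t)},\qquad z_{i+1}^{(t)}=W_{i+1}\sigma(z_i^{(t)})+\theta_{i+1}+\xi_{i+1}^{(t)} .
\end{equation}
Thus each level is a run of the original network with injected noise.

Assume the hypothesis of (a) or that of (b). We prove by induction on $j$ that, for all $0\le t\le T$,
\begin{align}
\E\|\xi_j^{(t)}\|^2&\le(F_j/\rho)\,B^22^{-t},\label{eq:noise}\\
\E\|z_j^{(t)}-z_j\|^2&\le B^22^{-t}.\label{eq:err}
\end{align}
For $j=1$, the bound \eqref{eq:noise} follows from \eqref{eq:first}, because $\|x\|\le B$ and $C\ge2\rho$.

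Next, suppose that \eqref{eq:noise} holds for layers $1,\dots,j$. We deduce \eqref{eq:err} for layer $j$. In case (a), Definition~\ref{def:stab} and \eqref{eq:noisy} give
\[
\E\|z_j^{(t)}-z_j\|^2\le\Lambda(x)^2\sum_{i\le j}\E\|\xi_i^{(t)}\|^2\le\frac{\Lambda(x)^2F}{\rho}B^22^{-t}\le B^22^{-t}.
\]
For case (b), let $\mathcal G_i$ denote the sketch, the matrices $D_t$ and the samples of the hidden layers before $i$. All the vectors $h_i^{(s)}$ are determined by $\mathcal G_i$, while the $R_{i,b}$ are independent of it. Hence $\E[\xi_{i+1}^{(t)}\mid\mathcal G_i]=0$, and
\[
\E\|z_{i+1}^{(t)}-z_{i+1}\|^2=\E\|W_{i+1}(h_i^{(t)}-h_i)\|^2+\E\|\xi_{i+1}^{(t)}\|^2\le\E\|z_i^{(t)}-z_i\|^2+\E\|\xi_{i+1}^{(t)}\|^2 .
\]
Summing over the layers gives $\E\|z_j^{(t)}-z_j\|^2\le(F/\rho)B^22^{-t}\le B^22^{-t}$.

Finally, suppose that \eqref{eq:err} holds for a layer $i<L$. We deduce \eqref{eq:noise} for layer $i+1$. Since $\sigma$ is $1$-Lipschitz, $\E\|h_i^{(s)}-h_i\|^2\le B^22^{-s}$ for $s\ge0$. By the definition of $B$, this also holds for $s=-1$. The triangle inequality in $L^2$ gives
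\[
\E\|\delta_i^{(s)}\|^2\le(1+\sqrt2)^2B^22^{-s}\le6B^22^{-s}.
\]
Given $\mathcal G_i$, the summands of $\xi_{i+1}^{(t)}$ are independent and centered, and $n_{t,s}$ of them have level $s$. By \eqref{eq:var}, \eqref{eq:nts} and Lemma~\ref{lem:count},
\[
\E\|\xi_{i+1}^{(t)}\|^2\le\sum_{s=0}^t\frac{2F_{i+1}}{C\omega_s\,n_{t,s}}\cdot6B^22^{-s}
\le\frac{24F_{i+1}}{C}B^22^{-t}\sum_{s=0}^t\frac1{\omega_s}
\le\frac{120F_{i+1}}{C}B^22^{-t}.
\]
As $C\ge120\rho$, this completes the induction.

Taking $j=L$ and $t=T$ in \eqref{eq:err} gives $\E\|\hat f(x)-f(x)\|^2\le B^2/N\le\epsilon^2B^2$. In case (b) every map $x\mapsto h_i(x)$ is $1$-Lipschitz, so $B=\|x\|$.
\end{proof}

\subsection{A Ruler Matrix Is One Gadget}

A \emph{dyadic interval} is a set of integers of the form $\{q2^g,\dots,(q+1)2^g-1\}$. Two dyadic intervals are either nested or disjoint.

\begin{lemma}[Staircase matrices]\label{lem:stair}
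Let $k\le w$ be powers of two. Let $I_1,\dots,I_M$ be disjoint dyadic intervals in $\{0,\dots,w-1\}$, with $2\le|I_j|\le k$ and with left endpoints $v_j$. Let $\Pi\in\R^{w\times M}$ be given by $\Pi e_j=e_{v_j}$. Suppose that, for every $j$, column $j$ of $V\in\R^{k\times M}$ vanishes outside its first $|I_j|$ entries. Then $V\Pi^T$ is a truncated butterfly network.
\end{lemma}

\begin{proof}
Write $|I_j|=2^{g_j}$, and index the rows of $V$ from $0$. The number $v_{\ge i}$ identifies the dyadic interval $\Delta$ of length $2^i$ that contains $v$. If $\Delta$ is a proper subset of some $I_j$, then $i<g_j$, and we set
\[
\beta_i(u_{<i+1},v_{\ge i})=
\begin{cases}
0&\text{if }v_j\notin\Delta,\\
1&\text{if }v_j\in\Delta\text{ and }i<g_j-1,\\
V[u_{<i+1},j]&\text{if }v_j\in\Delta\text{ and }i=g_j-1.
\end{cases}
\]
For every other $\Delta$, set the weight to $0$ if $i=0$ and to $1-u_i$ if $i\ge1$.

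If $v$ is not one of the $v_j$, its weights in stage $0$ vanish, and so does column $v$ of \eqref{eq:butterfly}. Now let $v=v_j$. The stages $i<g_j$ contribute the factor $V[u_{<g_j},j]$. For $i\ge g_j$ the interval $\Delta$ contains $I_j$, so it is not a proper subset of any of the given intervals, and the factor is $1-u_i$. The product is therefore $V[u,j]$ if $u<2^{g_j}$, and it is $0=V[u,j]$ otherwise.
\end{proof}

\begin{lemma}[Ruler matrices]\label{lem:gadget}
Let $w\ge k^2+4Z$ be a power of two. There is a matrix $\Pi\in\R^{w\times M}$, whose columns are distinct standard basis vectors, such that $\Pi A\Pi^T$ is a gadget with bottleneck $k$ for every ruler matrix $A$.
\end{lemma}

\begin{proof}
Call a unit \emph{high} if its level is at least $\tau$, and \emph{early} if it lies in one of the first $K$ groups. By Lemma~\ref{lem:count} there are at most $12CK\le k/2$ units of each kind. List the high units by decreasing level, and the early units in their natural order. We use four matrices, each padded with zero rows to size $(k/2)\times M$:
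\begin{itemize}
\item $H$ selects the high units, and $E$ selects the early units, in the listed orders;
\item $HA$ consists of the high rows of $A$;
\item $Y=EA^T(I-H^TH)$ is the transpose of the early columns of $A$, with the high rows set to zero.
\end{itemize}
A unit that is not high reads only early units. Hence $A=H^T(HA)+Y^TE$, that is,
\begin{equation}\label{eq:factor}
A=U^TW'V,\qquad U=\begin{pmatrix}Y\\H\end{pmatrix},\quad W'=\begin{pmatrix}0&I_{k/2}\\I_{k/2}&0\end{pmatrix},\quad V=\begin{pmatrix}HA\\E\end{pmatrix}.
\end{equation}

Let $\mathrm{in}(j)$ be the number of units that $j$ reads, and $\mathrm{out}(j)$ the number of units that read $j$. Suppose that $j$ is neither high nor early, and that it lies in group $b$. Column $j$ vanishes in both $H$ and $E$. The units that $j$ reads form an initial segment of the early list, so column $j$ of $U$ vanishes outside its first $\mathrm{in}(j)\le k/2$ entries. The units that read $j$ are those of level at least $\log b>\tau$. They form an initial segment of the high list, so column $j$ of $V$ vanishes outside its first $\mathrm{out}(j)\le k/2$ entries.

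Give such a unit $j$ a length equal to $\max\{\mathrm{in}(j),\mathrm{out}(j)\}$, rounded up to a power of two. Give the length $k$ to each of the remaining units, of which there are at most $k$. All the lengths lie between $2$ and $k$, and they do not depend on $A$. Their sum is at most
\[
k^2+2\sum_j\big(\mathrm{in}(j)+\mathrm{out}(j)\big)=k^2+4Z\le w .
\]
Lay out intervals of these lengths consecutively from $0$, longest first. They are then dyadic. Let $\Pi$ be the matrix they define in Lemma~\ref{lem:stair}. By that lemma $J_1=V\Pi^T$ and $J_2=U\Pi^T$ are truncated butterfly networks, and $J_2^TW'J_1=\Pi A\Pi^T$.
\end{proof}

\subsection{Completing the Proof}

Let $w$ be the least power of two with $w\ge k^2+4Z$. Since $C<240\rho$ and $K<2/\epsilon$, we have $k=O(\rho/\epsilon)$ and $\ell=O(\rho/\epsilon^2)$. Lemma~\ref{lem:count} gives $w=O(C^2N\tau^3)=O(\rho^2\epsilon^{-2}\log^3(1/\epsilon))$. Also $\ell\le k^2\le w$, so there are $O((n+Lw)\log k)$ parameters.

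Let $\Pi$ be as in Lemma~\ref{lem:gadget}. The map $\iota$ pads a vector to length $M$ and applies $\Pi$. The output is read at the positions that $\Pi$ assigns to the first $d$ units of group $N$. None of these choices depends on $f$.

Given $f$, Lemma~\ref{lem:sketch} shows that $D_t=W_1S_t^T/(C2^t)$ satisfies \eqref{eq:first}. Take $A_i$ and $\eta_i$ from Lemma~\ref{lem:multi}, and put $G_i=\Pi A_i\Pi^T$ and $\hat\theta_i=\Pi\eta_i$. Each $G_i$ is a gadget by Lemma~\ref{lem:gadget}. We have $\Pi^T\Pi=I$ and $\Pi^T\sigma(\Pi y)=\sigma(y)$ for every $y$. By induction, the network \eqref{eq:arch} satisfies $\hat z_i=\Pi y_i$. Its output is therefore the function $\hat f$ of Lemma~\ref{lem:multi}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $\sigma$ is the ReLU. All our examples have depth two and non-negative outputs. Appending layers equal to $I_r$ turns them into members of $\mathcal F(n,L,r)$ for every $L\ge2$. For an integer $b\ge1$, split $[rb]$ into $r$ blocks of size $b$. Let $\Sigma_b\in\R^{r\times rb}$ be the matrix whose $a$th row is $b^{-1/2}$ times the indicator of the $a$th block. Its rows are orthonormal.

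\begin{lemma}[Functions of a Gaussian projection]\label{lem:gauss}
Let $g\sim N(0,I_m)$, let $P$ be an orthogonal projection, and let $\psi:\R^m\to\R$ satisfy $\E\psi(g)^2<\infty$. Put $q=\E[\psi(g)g]$ and $Q=\E[\psi(g)(gg^T-I)]$. Then for every measurable $\phi$,
\[
\E\big(\psi(g)-\phi(Pg)\big)^2\ge\max\Big\{\|(I-P)q\|^2,\ \tfrac12\big(\|Q\|_\Fr^2-\|PQP\|_\Fr^2\big)\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Let $\chi$ be a non-zero polynomial in $g$ with $\E[\chi\mid Pg]=0$. By Cauchy-Schwarz, the left side is at least $(\E\psi\chi)^2/\E\chi^2$. The choice $\chi=\langle(I-P)q,g\rangle$ gives the first bound.

For the second, let $X=Q-PQP$ and $\chi=g^TXg-\tr X$. Since $PXP=0$, we have $\E[\chi\mid Pg]=0$. Moreover $\E\chi^2=2\|X\|_\Fr^2$ and $\E\psi\chi=\tr(QX)=\|X\|_\Fr^2=\|Q\|_\Fr^2-\|PQP\|_\Fr^2$. If either choice of $\chi$ is zero, the corresponding bound is trivial.
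\end{proof}

\begin{proof}[Proof of part (a)]
Assume $\epsilon\le1/15$. Let $b=\lfloor1/(15\epsilon)\rfloor$, $b'=\lfloor1/(65\epsilon^2)\rfloor$, $m=rb$ and $m'=rb'$. The input is $x=(y,y')$, where $y=g/\sqrt{2m}$ and $y'=g'/\sqrt{2m'}$ for independent standard Gaussian vectors $g\in\R^m$ and $g'\in\R^{m'}$. Take
\[
W_1=\frac1{\sqrt2}\begin{pmatrix}b^{-1/2}I_m&0\\0&\Sigma_{b'}\end{pmatrix},\qquad W_2=\frac1{\sqrt2}\begin{pmatrix}\Sigma_b&I_r\end{pmatrix}.
\]
Both matrices have spectral norm at most $1$ and squared Frobenius norm $r$, and
\[
f(x)=\frac1{2\sqrt b}\,\Sigma_b\sigma(y)+\frac12\,\sigma(\Sigma_{b'}y').
\]

Suppose that $\rank A\le m/2$, and condition on $y'$. The second term of $f$ is then constant. Also $\phi(Ax)$ is a function of $Pg$, for an orthogonal projection $P$ of rank at most $m/2$. Coordinate $a$ of the first term is $\gamma\sum_u\sigma(g_u)$, where $u$ runs over the $a$th block and $\gamma^2=1/(8b^2m)$. Since $\E[\sigma(g_u)(g_u^2-1)]=(2\pi)^{-1/2}$, its matrix $Q$ in Lemma~\ref{lem:gauss} is $\gamma(2\pi)^{-1/2}E_a$, where $E_a$ is the coordinate projection onto the block. We have $\|PE_aP\|_\Fr^2\le\tr(PE_a)$ and $\sum_aE_a=I$. Summing the lemma over $a$ shows that the mean square error is at least
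\[
\frac{\gamma^2}{4\pi}(m-\tr P)\ge\frac1{64\pi b^2}>\epsilon^2 .
\]
An $\epsilon$-approximation therefore has $\rank A>m/2\ge r/(60\epsilon)$.

Suppose now that $A$ has at most $m'/2$ non-zero columns, and condition on $y$. Then $\phi(Ax)$ is a function of $Pg'$, for a coordinate projection $P$ of rank at most $m'/2$. For coordinate $a$ of the second term of $f$, the vector $q$ in Lemma~\ref{lem:gauss} is the $a$th row of $\Sigma_{b'}$ divided by $4\sqrt{2m'}$. The mean square error is thus at least
\[
\frac{\|\Sigma_{b'}(I-P)\|_\Fr^2}{32m'}=\frac{m'-\tr P}{32m'b'}\ge\frac1{64b'}>\epsilon^2 .
\]
An $\epsilon$-approximation therefore has more than $m'/2\ge r/(260\epsilon^2)$ non-zero columns.
\end{proof}

\begin{proof}[Proof of part (b)]
Assume $\epsilon\le1/3$. Let $b=\lfloor1/(9\epsilon^2)\rfloor$, $n=rb$ and $\mu=N(0,I_n/n)$. Let $f(x)=\sigma(Wx)$, where $W$ is $\Sigma_b$ with its columns multiplied by independent uniform signs. Then $\E W^TW=I/b$. Let $P$ be the orthogonal projection onto the row space of $A$. Lemma~\ref{lem:gauss} gives
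\[
\inf_\phi\E_\mu\|f(x)-\phi(Ax)\|^2\ge\frac{\|W(I-P)\|_\Fr^2}{4n}.
\]
If $\rank A\le n/2$, the average of the right side over the signs is $(n-\tr P)/(4nb)\ge1/(8b)>\epsilon^2$. Averaging also over $A$ shows that some fixed choice of signs has the required property. Finally $n/2\ge r/(36\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of part (c)]
We use two known facts. First, there is an absolute constant $C_0\ge1$ such that, for $n\ge r$, at least half of the matrices $X\in\{\pm1\}^{r\times n}$ satisfy $\|X\|\le C_0\sqrt n$ \citep[Theorem~4.4.5]{Vershynin18}. Second, a feed-forward architecture of linear and ReLU units with $P$ parameters, depth $D$ and one thresholded output has VC dimension $O(PD\log(2P))$ \citep{BHLM19}.

Let $n=\lfloor r/(32C_0^2\epsilon^2)\rfloor$, and assume that $\epsilon$ is small enough to give $n\ge5r$. Let $\mu$ be uniform on the standard basis vectors, and put $\gamma=1/(C_0\sqrt n)$. For each sign matrix with $\|X\|\le C_0\sqrt n$, the function $f_X(x)=\sigma(\gamma Xx)$ belongs to the class. Its value $f_X(e_u)_a$ is $\gamma$ if $X[a,u]=1$, and $0$ otherwise.

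Let $g_X$ be an $\epsilon$-approximation of $f_X$ in the given architecture. Predict the sign $X[a,u]$ by testing whether $g_X(e_u)_a>\gamma/2$. Each wrong prediction adds at least $\gamma^2/(4n)$ to the mean square error. Hence there are at most $4n\epsilon^2/\gamma^2\le rn/8$ wrong predictions. A Hamming ball of radius $rn/8$ in $\{\pm1\}^{rn}$ has at most $2^{0.55rn}$ points. The predictions therefore form at least $2^{0.45rn-1}\ge2^{rn/4}$ distinct sign matrices.

Now add $r$ inputs $s_1,\dots,s_r$ and two layers that test whether $\sum_a\sigma(g(x)_a-\gamma/2-s_a)>0$, where $g$ is the output of the given architecture. Since $P\ge r$, the new architecture has $O(P)$ parameters. To read the prediction for $(a,u)$, take $x=e_u$ and $s_a=0$, and make the other $s_{a'}$ larger than all the finitely many values $g_X(e_{u'})_{a'}$. The new architecture thus realizes at least $2^{rn/4}$ labelings of $rn$ points. If its VC dimension were at most $rn/40$, the Sauer-Shelah lemma would allow at most $(40e)^{rn/40}<2^{rn/4}$ labelings. So the VC dimension exceeds $rn/40$, and $PD\log(2P)=\Omega(r^2/\epsilon^2)$.
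\end{proof}

\section{Proof of Corollary~\ref{cor:dense}}\label{app:dense}

For the lower bound, take $f$ and $\mu$ from Theorem~\ref{thm:lower}(a). The first layer of an approximating network must have at least $cr/\epsilon$ units and read at least $cr/\epsilon^2$ input coordinates. Being fully connected, it has at least $c^2r^2/\epsilon^3$ weights.

For the upper bound, use the parameters of Appendix~\ref{app:main} with $\rho=Lr$. We may assume $W_1\ne0$. Draw $\ell$ independent input coordinates $j_1,\dots,j_\ell$ with probabilities $p_j=\|W_1e_j\|^2/\|W_1\|_\Fr^2$. Let row $u$ of $S$ be $e_{j_u}^T$, and let column $u$ of $D_t$ be $W_1e_{j_u}/(C2^tp_{j_u})$ for $u\le C2^t$. The calculation in \eqref{eq:var} shows that \eqref{eq:first} holds. By Lemma~\ref{lem:multi} and averaging over $\mu$, some realization of the ruler network $\epsilon$-approximates $f$. It reads at most $\ell\le M$ input coordinates.

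By \eqref{eq:factor}, each ruler matrix is the product of an $M\times k$ matrix and a $k\times M$ matrix. The $k$ linear units between the two factors can be replaced by $2k$ ReLU units, because $u=\sigma(u)-\sigma(-u)$. The result is a fully connected ReLU network of depth $2L$ whose layers have rank at most $2k=O(Lr/\epsilon)$. Since $M\le12CN$, it has $O(LkM)=O(L^3r^2/\epsilon^3)$ weights. \qed

\end{document}
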